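\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\sym}{\mathfrak{g}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fin}{\hfill$\diamond$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\title{Truthful Two-Stage Contracts with a Common Incentive:\\
At Most Two Obstructions in Regular Analytic Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dahleh, Horel and Niazi showed that a two-stage contract induces truthful play
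from a non-myopic agent with a continuous type only if the second-stage
incentive is constant. We determine how much of this impossibility survives when
$N$ agents share one incentive and truthful play must be an exact Bayes--Nash
equilibrium. Types lie in a compact interval and are i.i.d.\ given a
finite-dimensional state, under a regular analytic model and a regular prior.
For power effort costs, we prove a lower bound on the error of every truthful
contract and construct deterministic contracts that match it asymptotically. A
smooth state-dependent target incentive can be learned iff it meets one moment
condition per independent symmetry of the model, and there are at most two such
symmetries. If the conditions hold, the optimal mean squared error is
$(\sigma^2+o(1))/N$. Otherwise it has a positive limit. We identify both
constants. In one example, no number of agents removes more than $1\%$ of the
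error of the best constant incentive. For every other smooth cost with positive
second derivative, randomized contracts can learn every smooth target.
\end{abstract}

\section{Introduction}\label{sec:intro}

Eco-driving subsidies, congestion tolls and demand-response tariffs are often
the same for all participants. The planner who sets such a rate needs to know
how costly effort is across the population, and she may run a pilot to find
out. Participants who expect the pilot to determine the final rate have a reason
to distort their behavior during it.

\citet{dahleh2024} study this tension between a principal (she) and one agent
(he). The principal commits to a function that maps the first-stage action to
the second-stage incentive, and she wants the agent to play his myopic best
response in the first stage. Their Proposition~1 states that, for continuous
types, only constant functions achieve this. They restore reactivity either by
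making types discrete or by monitoring the second stage and adding a penalty.

One may hope that a large population makes both remedies unnecessary, since each
agent has an influence of order $1/N$ on a common rate. Smallness alone is not
enough. A small distortion has a second-order cost, so an agent's expected
first-order gain from influencing the rate must be exactly zero. The question is
whether a rate can follow the population when no member expects to gain by
moving it.

Existing approaches to learning from non-myopic or small agents rely on other
features. \citet{haghtalab2022} use discounting and delays to obtain approximate
best responses, and \citet{azevedo2019} study approximate incentive
compatibility in large markets. \citet{nissim2012} obtain exact truthfulness
from differential privacy, and their general construction uses a utility gap
between finitely many types. Correlated types can be exploited with transfers
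\citep{cremer1988} and, for finitely many signals, without them
\citep{gerardi2009}. For two parties with opposed interests, rich correlation
instead forces constant outcomes \citep{kattwinkel2026,kartik2026}. The work
closest to our question is that of \citet{best2025}. They describe the
large-population limits of incentive-compatible accept/reject rules for biased
senders through envelope and monotonicity conditions. In our setting the
messages are costly actions, and we ask which statistical models and which costs
allow the state to be learned, and how fast.

We keep the utilities, the timing and the unobserved second stage of
\citet{dahleh2024}. Types range over a compact interval and are i.i.d.\ given a
state $\mu\in\R^k$. Under the regularity conditions of
Assumptions~\ref{as:cost} and~\ref{as:types}, we obtain the following answer.

Section~\ref{sec:power} treats power costs, which include the quadratic cost.
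We prove a version of the van Trees inequality in which the principal loses the
Fisher information about any change of state that a displacement of the types
could imitate (Proposition~\ref{prop:vt}). We call an exact imitation a
\emph{symmetry}. Each symmetry imposes a moment condition on truthful contracts
for every $N$. There are at most two independent symmetries, however large $k$
is (Proposition~\ref{prop:floor}), and the values zero, one and two all occur.
These are the only obstructions: deterministic contracts attain the limiting
error and, when it is zero, the constant in the $1/N$ rate
(Proposition~\ref{prop:match}).

Section~\ref{sec:other} shows that power costs are the only obstructed costs.
For any other cost, every smooth target can be learned with the help of a side
lottery of vanishing probability (Proposition~\ref{prop:other}).

The proofs borrow several classical ideas: the envelope argument
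\citep{milgrom2002}, the van Trees inequality \citep{vantrees1968,gill1995}, the
order-of-vanishing argument in Lie's classification of vector fields on a line
\citep[see][]{olver1995}, and Le Cam's one-step estimator
\citep[see][]{vaart1998}. The correction that makes truthfulness exact resembles
the expected-externality payments of \citet{agv1979}, but it is applied to the
common rate and involves no additional transfer.

\section{Problem Definition}\label{sec:problem}

This section fixes notation, describes the population, and defines truthful play
and learning for a contract with a common incentive.

\subsection{Notations and Preliminaries}

We write $\R_+^*$ for the positive reals and $\D_i$ for the derivative in the
$i$th argument. Smooth means $C^\infty$. A function on a compact box is smooth
or analytic if it has such an extension to a neighborhood. The Bregman
divergence of $\phi$ is $D_\phi(x,y)=\phi(x)-\phi(y)-\phi'(y)(x-y)$. Constants
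in $O(\cdot)$ do not depend on $N$, the types or the state.

We use the following form of the Fredholm alternative
\citep[cf.][Section~6.2]{evans2010}. Let $B$ be a bounded symmetric bilinear
form on the Sobolev space $H_0^1$ of a bounded interval, with
$B(\psi,\psi)\ge c\|\psi'\|_2^2-C\|\psi\|_2^2$ for some $c,C>0$. A bounded
linear functional equals $B(\psi,\cdot)$ for some $\psi\in H_0^1$ iff it
vanishes on the kernel of $B$.

\subsection{Single-stage Game with a Population}

An agent of type $\theta\in\Theta$ who exerts effort $a\in A$ under the
incentive $u\in U$ receives $ua-\theta\phi(a)$. The principal receives
$\rho(a)-ua$ from him.

\begin{assum}\label{as:cost}
$\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+$, and $A=U=\R_+^*$. The
cost $\phi$ is smooth, $\phi''>0$, and $\phi'(A)=U$. \fin
\end{assum}

The best response is $a_\theta(u)=(\phi')^{-1}(u/\theta)$. The resulting utility
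$w(\theta,u)$ satisfies $\D_2w(\theta,u)=a_\theta(u)>0$. We call $\phi$ a
\emph{power cost} if $\phi'(a)=ca^{p-1}$ with $c>0$ and $p>1$. In that case,
with $q=p/(p-1)$,
\begin{equation}\label{eq:power}
w(\theta,u)-w(\theta,\tilde u)=\kappa(\theta)\,(u^q-\tilde u^q),
\qquad \kappa(\theta)=(c\theta)^{1-q}/q.
\end{equation}

A state $\mu$ is drawn from a density $\lambda$ on a compact box
$M\subset\R^k$. Given $\mu$, the types $\theta_1,\dots,\theta_N$ are i.i.d.\
with density $f(\cdot,\mu)$ and distribution function $F(\cdot,\mu)$. The model
is common knowledge, and each agent observes only his own type. Inside an
expectation, $\theta$ denotes the type of one agent. Its marginal density is
$m$. The score is $s=\nabla_\mu\log f$, and the Fisher information is
$I(\mu)=\E[ss^\top\mid\mu]$.

\begin{assum}\label{as:types}
The density $f$ is positive and analytic on $\Theta\times M$, the map
$\mu\mapsto f(\cdot,\mu)$ is injective, and $I(\mu)$ is invertible on $M$. The
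prior $\lambda$ is $C^1$, positive in the interior of $M$, zero on its boundary,
and $\int|\nabla\lambda|^2/\lambda<\infty$. \fin
\end{assum}

Both assumptions hold throughout. A \emph{target} is a smooth function
$\bar u:M\to U$ giving the rate that the principal would set if she knew the
state.

\begin{exmp}\label{ex:target}
Let $\phi(a)=a^2/2$ and $\rho(a)=\log a$. Up to a term free of $u$, the
principal's expected utility per agent in state $\mu$ is
$\log u-u^2\,\E[1/\theta\mid\mu]$. Her Stackelberg incentive is therefore the
target given by $\bar u(\mu)^2=1/(2\,\E[1/\theta\mid\mu])$. \fin
\end{exmp}

\subsection{Two-stage Contract with a Common Incentive}

An \emph{incentive function} $u_2$ is a measurable map from $A^N$ to lotteries
over some compact subset of $U$. We also write $u_2$ for the realized incentive.
The first-stage incentive $u_1\in U$ is arbitrary and fixed.

\begin{tcolorbox}[title=Two-stage contract with a common incentive]
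\begin{enumerate}
\item The principal announces $u_1$ and $u_2$. The agents choose their
first-stage efforts simultaneously, and she observes them.
\item One incentive is drawn according to $u_2$ and applies to everyone. The
agents choose their second-stage efforts, which she does not monitor.
\end{enumerate}
\end{tcolorbox}

\begin{defn}\label{def:truth}
The function $u_2$ \emph{induces truthful play} if, for every $i$ and
$\theta\in\Theta$, the action $a_\theta(u_1)$ maximizes
\[
a\mapsto u_1a-\theta\phi(a)
+\E\big[w\big(\theta,u_2(a,a_{-i})\big)\mid\theta_i=\theta\big]
\]
over $A$, where $a_{-i}=(a_{\theta_j}(u_1))_{j\ne i}$. A target $\bar u$ is
\emph{learnable} if there are such functions, one for each $N$ and all with
values in the same compact subset of $U$, for which $u_2-\bar u(\mu)\to0$ in
probability under truthful play. \fin
\end{defn}

The \emph{rule} of $u_2$ is the map
$u(\theta_1,\dots,\theta_N)=u_2(a_{\theta_1}(u_1),\dots,a_{\theta_N}(u_1))$ on
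$\Theta^N$. Under a rule $u$, an agent of type $\theta$ who imitates
$\hat\theta$ expects the second-stage utility
\[
G_i(\hat\theta,\theta)
=\E\big[w\big(\theta,u(\hat\theta,\theta_{-i})\big)\mid\theta_i=\theta\big].
\]

\begin{lem}\label{lem:ic}
There are constants $c_1,c_2>0$, independent of $N$, with the following
properties.
\begin{enumerate}
\item[(i)] If $u_2$ induces truthful play, then
$G_i(\hat\theta,\theta)-G_i(\theta,\theta)\le c_2(\hat\theta-\theta)^2$ for all
$i,\theta,\hat\theta$.
\item[(ii)] If a rule satisfies $\D_1G_i(\theta,\theta)=0$ for all $i,\theta$
and $|\D_1^2G_i|\le2c_1$, then it is the rule of a function that induces
truthful play. \fin
\end{enumerate}
\end{lem}

\begin{proof}
Imitating $\hat\theta$ costs
$\theta D_\phi(a_{\hat\theta}(u_1),a_\theta(u_1))$ in the first stage. The map
$\theta\mapsto a_\theta(u_1)$ is a diffeomorphism onto a compact interval, on
which $\phi''$ is bounded above and away from zero. Hence this cost lies between
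$c_1(\hat\theta-\theta)^2$ and $c_2(\hat\theta-\theta)^2$, which gives (i).

For (ii), define $u_2$ by projecting each action onto that interval, converting
it to a type, and applying the rule. By Taylor's formula, imitating $\hat\theta$
gains at most $c_1(\hat\theta-\theta)^2$. An action outside the interval yields
the same lottery as the nearest endpoint and, by concavity, a lower first-stage
utility.
\end{proof}

\begin{rem}
For $N=1$ and a deterministic rule, (i) gives
$|u(\hat\theta)-u(\theta)|\le C(\hat\theta-\theta)^2$, so $u$ is constant. This
is the impossibility of \citet{dahleh2024}. It holds for any $N$, coordinate by
coordinate, if truthful play must be optimal for every realization of the other
types. This is why Definition~\ref{def:truth} is Bayesian. \fin
\end{rem}

\section{Two-stage Contract with Power Costs}\label{sec:power}

By \eqref{eq:power}, an agent with a power cost values an incentive through
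$u^q$. We therefore describe a target by $h=\bar u^q$ and study the optimal error
\[
R_N(h)=\inf\big\{\E[(u_2^q-h(\mu))^2]:u_2\text{ induces truthful play}\big\}.
\]
For a function $\psi$ on $\Theta$ and a smooth vector field $\xi:M\to\R^k$, put
\[
L\psi=\frac{\partial_\theta(\psi f)}{f},\qquad
Z_\xi=\frac{\dv(\lambda\xi)}{\lambda}\in L^2(\lambda).
\]
Up to sign, $L\psi$ is the score of a small displacement of the types along
$\psi$. If $\psi\in H_0^1(\Theta)$ and $K(\theta,\mu)$, $H(\mu)$ are smooth,
integration by parts gives
\begin{equation}\label{eq:parts}
\E[K\,L\psi\mid\mu]=-\E[\psi\,\partial_\theta K\mid\mu],\qquad
\E[HZ_\xi]=-\E[\xi\cdot\nabla H].
\end{equation}
In particular $\E[L\psi\mid\mu]=0$ and $\E[Z_\xi]=0$.

\subsection{Truthful Play Discards Information}

\begin{prop}\label{prop:vt}
Let $\phi$ be a power cost. For every $N$, every smooth $h>0$, every smooth
$\xi$, and every smooth $\psi$ vanishing at $\theta_\pm$,
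\begin{equation}\label{eq:vt}
R_N(h)\,\Big(\E[Z_\xi^2]+N\,\E[(\xi\cdot s+L\psi)^2]\Big)
\ \ge\ \big(\E[\xi\cdot\nabla h]\big)^2 .
\end{equation}
\end{prop}

With $\psi=0$, this is the van Trees inequality, which holds for every
estimator. Truthful play allows us to choose $\psi$ so as to cancel part of the
score.

\begin{proof}
Let $u_2$ induce truthful play, and let
$g=\E[u_2^q\mid\theta_1,\dots,\theta_N]$, a bounded function defined on all of
$\Theta^N$ by the rule. Fix $i$, let $f_N(\theta,z)$ be the joint density of
$(\theta_i,\theta_{-i})$, and set
\[
\Gamma(\hat\theta,\theta)=\int g(\hat\theta,z)f_N(\theta,z)\,dz,
\qquad V(\theta)=\Gamma(\theta,\theta).
\]
The derivatives $\D_2\Gamma$ and $\D_2^2\Gamma$ are bounded. Apply
Lemma~\ref{lem:ic}(i) and \eqref{eq:power} to type $\hat\theta$ imitating
$\theta$. For constants $C,C'$, which may depend on $N$ and $u_2$,
\[
V(\hat\theta)\ge\Gamma(\theta,\hat\theta)-C(\hat\theta-\theta)^2
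\ge V(\theta)+\D_2\Gamma(\theta,\theta)(\hat\theta-\theta)
-C'(\hat\theta-\theta)^2 .
\]
This holds for all pairs, so $V$ is Lipschitz and
$V'(\theta)=\D_2\Gamma(\theta,\theta)$ almost everywhere. Consequently
\begin{equation}\label{eq:env}
0=\int(\psi V)'\,d\theta
=\iint g(\theta,z)\,\partial_\theta\big[\psi(\theta)f_N(\theta,z)\big]\,dz\,d\theta
=\E[g\,L\psi(\theta_i,\mu)].
\end{equation}

Since $\lambda$ vanishes on $\partial M$, we also have
$\int_M\dv_\mu\big(\lambda\xi\prod_if(\theta_i,\mu)\big)\,d\mu=0$ for every type
profile. Thus $Z_\xi+\sum_i\xi\cdot s(\theta_i,\mu)$ is orthogonal to $g$.
Given the types, the lottery is independent of $\mu$. Adding \eqref{eq:env} over
$i$ therefore yields
\begin{equation}\label{eq:orth}
\E[u_2^q\,W]=0,\qquad W=Z_\xi+\sum_{i=1}^N(\xi\cdot s+L\psi)(\theta_i,\mu).
\end{equation}
Given $\mu$, the summands are independent and centered. Hence $\E[W^2]$ is the
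parenthesis on the left of \eqref{eq:vt}, and
$\E[(u_2^q-h)W]=-\E[hZ_\xi]=\E[\xi\cdot\nabla h]$. The Cauchy--Schwarz
inequality concludes the proof.
\end{proof}

\subsection{At Most Two Obstructions Persist}

When the score cancels completely, $N$ disappears from \eqref{eq:vt}.

\begin{defn}
A smooth function $\psi$ on $\Theta$ is a \emph{symmetry} if there is a smooth
$\xi:M\to\R^k$ such that
\begin{equation}\label{eq:sym}
\psi(\theta)\,\partial_\theta F(\theta,\mu)+\xi(\mu)\cdot\nabla_\mu F(\theta,\mu)=0
\quad\text{on }\Theta\times M.
\end{equation}
The vector space of symmetries is denoted by $\sym$. \fin
\end{defn}

Since $F(\theta_-,\cdot)=0$ and $F(\theta_+,\cdot)=1$, equation \eqref{eq:sym}
holds iff $\psi(\theta_\pm)=0$ and $\xi\cdot s+L\psi=0$. As $I$ is invertible,
$\xi$ is determined linearly by $\psi$. We denote it by $\xi_\psi$ and define the
closed convex cone
\[
\cC=\big\{H\in L^2(\lambda):H\ge0,\ \E[HZ_{\xi_\psi}]=0
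\text{ for all }\psi\in\sym\big\}.
\]
By \eqref{eq:parts}, a smooth $h>0$ lies in $\cC$ iff
$\E[\xi_\psi\cdot\nabla h]=0$ for all $\psi\in\sym$.

\begin{prop}\label{prop:floor}
We have $\dim\sym\le\min(k,2)$. If $\sym\neq\{0\}$, some smooth $h>0$ lies
outside $\cC$. If $\phi$ is a power cost, then for every smooth $h>0$ and every
$N$,
\[
R_N(h)\ge\dist(h,\cC)^2,
\]
where the distance is that of $L^2(\lambda)$. \fin
\end{prop}

\begin{proof}
Fixing $\mu$ in \eqref{eq:sym} shows that $\sym$ lies in the span of the $k$
components of $\nabla_\mu F/f$. So $d=\dim\sym\le k$, and symmetries are
analytic. If two vector fields $\psi_j(\theta)\partial_\theta+\xi_j(\mu)\cdot\nabla_\mu$
annihilate $F$, so does their commutator, which has the same form. Hence $\sym$
is closed under the bracket
\[
[\psi_1,\psi_2]=\psi_1\psi_2'-\psi_2\psi_1'.
\]
Suppose $d\ge2$. By elimination on Taylor series, $\sym$ has a basis whose
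orders of vanishing at $\theta_-$ are $1\le n_1<\dots<n_d$. Every nonzero
symmetry then has order at most $n_d$. The bracket of the last two basis
elements has order exactly $n_{d-1}+n_d-1$. Thus $n_{d-1}=1$ and $d=2$.

Next, let $\psi\in\sym$ be nonzero, let $P$ be a positive antiderivative of
$\psi$, and put $h(\mu)=\E[P(\theta)\mid\mu]$. By \eqref{eq:parts},
\[
\xi_\psi\cdot\nabla h=\E[P\,\xi_\psi\cdot s\mid\mu]
=-\E[P\,L\psi\mid\mu]=\E[\psi^2\mid\mu]>0,
\]
so $h\notin\cC$.

Finally, for $\psi\in\sym$ and $\xi=\xi_\psi$, we have $W=Z_{\xi_\psi}$ in
\eqref{eq:orth}. Hence $H=\E[u_2^q\mid\mu]$ belongs to $\cC$ whenever $u_2$
induces truthful play. Jensen's inequality gives
$\E[(u_2^q-h)^2]\ge\E[(H-h)^2]\ge\dist(h,\cC)^2$.
\end{proof}

In the following examples, $\Theta=[1,2]$ and $x=\theta-1$.

\begin{exmp}[No symmetry]
Let $f=1+\mu(2x-1)$ with $|\mu|\le1/2$. A symmetry must be a multiple of
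$x(1-x)/(1+\mu(2x-1))$ for every $\mu$, so $\sym=\{0\}$. \fin
\end{exmp}

\begin{exmp}[One symmetry]\label{ex:odds}
Let $F=x/(x+e^\mu(1-x))$ with $|\mu|\le1$. Then \eqref{eq:sym} holds with
$\psi=x(1-x)$ and $\xi=1$. For a power cost and every $N$, \eqref{eq:vt} gives
\[
R_N(h)\ge\frac{(\E[h'])^2}{\int(\lambda')^2/\lambda}.
\]
Types increase stochastically with $\mu$, so the Stackelberg target of
Example~\ref{ex:target} has $h'>0$ and is not learnable.

The bound can rule out almost all learning. Take $h=2+\mu$ and
$\lambda\propto(1-\mu^2)^n$ with $n\ge2$. Beta integrals give
$\Var(h)=1/(2n+3)$ and $\int(\lambda')^2/\lambda=n(2n+1)/(n-1)$. Therefore
\[
R_N(h)\ge\Big(1-\frac{3}{n(2n+1)}\Big)\Var(h)\qquad\text{for all }N.
\]
The best constant incentive has error $\Var(h)$. For $n=12$, no truthful
contract improves on it by more than $1\%$, although truthful play reveals all
$N$ types. \fin
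\end{exmp}

\begin{exmp}[Two symmetries]
Put $\alpha=\pi(x-1/2)$, and let $\tan\alpha$ be Cauchy with location
$\mu_1\in[-1,1]$ and scale $\mu_2\in[1,2]$. The density
\[
f=\frac{\mu_2}{(\sin\alpha-\mu_1\cos\alpha)^2+\mu_2^2\cos^2\alpha}
\]
is positive and analytic on $\Theta\times M$. Translations and dilations of
$\tan\alpha$ give the symmetries $\cos^2\alpha$ and $\sin\alpha\cos\alpha$, so
$\dim\sym=2$. \fin
\end{exmp}

\subsection{Inducing Truthful Play at the Optimal Rate}

Both lower bounds are asymptotically exact.

\begin{prop}\label{prop:match}
Let $\phi$ be a power cost, let $\bar u$ be a target, and put $h=\bar u^q$.
\begin{enumerate}
\item[(i)] If $h\in\cC$, then
\[
\lim_{N\to\infty}N\,R_N(h)=\sigma^2\coloneqq
\sup_{\xi,\psi}\frac{(\E[\xi\cdot\nabla h])^2}{\E[(\xi\cdot s+L\psi)^2]}<\infty,
\]
where the supremum is over the pairs of Proposition~\ref{prop:vt} with nonzero
denominator.
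\item[(ii)] In all cases, $\lim_{N\to\infty}R_N(h)=\dist(h,\cC)^2$.
\end{enumerate}
Both limits are achieved by deterministic incentive functions that treat the
agents symmetrically. Moreover, $\bar u$ is learnable iff $h\in\cC$. \fin
\end{prop}

We will estimate $h(\mu)$ by a statistic on which agent $i$ has marginal
influence close to $\partial_\theta K(\theta_i,\mu)/N$. This influence need not
vanish in each state. It only has to vanish on average under the agent's
posterior. The first lemma below finds a suitable $K$, and the second builds the
statistic. Neither involves $\phi$. Let
\[
QK=K-s\cdot I^{-1}\E[sK\mid\mu].
\]
This is an orthogonal projection on square-integrable functions of
$(\theta,\mu)$.

\begin{lem}\label{lem:fred}
Let $(b_j)$ be a nonempty finite family of smooth positive functions on
$\Theta$, and let $\mathcal N=\{\zeta:b_j\zeta\in\sym\text{ for all }j\}$. Let
$r$ be smooth on $\Theta$, with $\E[r\zeta]=0$ for all $\zeta\in\mathcal N$.
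Then there is a smooth $\psi$ vanishing at $\theta_\pm$ such that the functions
$K_j=QL(b_j\psi)$ satisfy $\E[K_j\mid\mu]=0$, $\E[K_js\mid\mu]=0$, and
\begin{equation}\label{eq:cancel}
r(\theta)+\sum_jb_j(\theta)\,\E[\partial_\theta K_j\mid\theta]=0
\quad\text{for all }\theta\in\Theta.
\end{equation}
\end{lem}

\begin{proof}
On $H_0^1(\Theta)$, define
$B(\psi,\zeta)=\sum_j\E[QL(b_j\psi)\,QL(b_j\zeta)]$. By \eqref{eq:parts},
\begin{equation}\label{eq:expand}
QL(b_j\psi)=b_j\psi'+\psi\,Lb_j+\xi_j\cdot s,\qquad
\xi_j=I^{-1}\E[b_j\psi\,\partial_\theta s\mid\mu].
\end{equation}
The field $\xi_j$ is smooth, and the last two terms have $L^2$ norm at most
$C\|\psi\|_2$. Hence the Fredholm alternative applies to $B$.

If $\psi$ is in the kernel of $B$, then $L(b_j\psi)+\xi_j\cdot s=0$ almost
everywhere for each $j$. Multiplying by $f$ and integrating from $\theta_-$
gives \eqref{eq:sym} for $b_j\psi$, everywhere by continuity. That equation also
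shows that $b_j\psi$ is smooth, so $\psi\in\mathcal N$. By the hypothesis on
$r$, there is therefore a $\psi\in H_0^1$ with
\begin{equation}\label{eq:weak}
\sum_j\E[K_j\,L(b_j\zeta)]=B(\psi,\zeta)=\E[r\zeta]
\quad\text{for all }\zeta\in H_0^1 .
\end{equation}
Substitute \eqref{eq:expand} and regard each $\xi_j\cdot s$ as a given smooth
function. Then \eqref{eq:weak} is the weak form of a linear second-order
ordinary differential equation for $\psi$. Its coefficients and right-hand side
are smooth, and its leading coefficient is $m\sum_jb_j^2>0$. Hence $\psi$ is
smooth on $\Theta$.

Applying \eqref{eq:parts} to the left side of \eqref{eq:weak} now gives
\eqref{eq:cancel}. The other two identities follow from the definition of $Q$
and from $\E[s\mid\mu]=0$ and $\E[L(b_j\psi)\mid\mu]=0$.
\end{proof}

\begin{lem}\label{lem:stat}
Let $H(\mu)$ and $K(\theta,\mu)$ be smooth, with $\E[K\mid\mu]=0$ and
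$\E[Ks\mid\mu]=\nabla H$. Let $J$ be an open interval containing $H(M)$, and
write $\E'=\E[\,\cdot\mid\mu,\theta_1]$. There are smooth symmetric functions
$T_N$ on $\Theta^N$, with values in one compact subset of $J$, such that:
\begin{enumerate}
\item[(a)] $\D_1T_N$ and $\D_1^2T_N$ are $O(1/N)$ on $\Theta^N$;
\item[(b)] $\E'[(T_N-H)^4]=O(N^{-2})$ and
$\E[(T_N-H)^2]=\E[K^2]/N+O(N^{-3/2})$;
\item[(c)] $\Delta=N\D_1T_N-\partial_\theta K(\theta_1,\mu)$ satisfies
$\E'[\Delta]=O(1/N)$ and $\E'[\Delta^2]=O(1/N)$. \fin
\end{enumerate}
\end{lem}

\begin{proof}
\emph{A preliminary estimator.} Let $t(\theta)=(\theta,\dots,\theta^n)$ and
$\tau(\mu)=\E[t\mid\mu]$. We claim that $\tau$ is an injective immersion for
large $n$. For $\mu\in M$ and a unit vector $v$, the function
$v\cdot\nabla_\mu f(\cdot,\mu)$ is nonzero and has integral zero. By the
Weierstrass theorem, one of its moments of positive order is nonzero. By
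compactness, a single $n$ works for all $(\mu,v)$. Then $\tau$ is an immersion,
and it separates all distinct states at distance less than some $\delta>0$. The
pairs at distance at least $\delta$ form a compact set, and each is separated by
some moment. Increasing $n$ proves the claim.

Gluing local left inverses with a partition of unity gives a smooth
$\Phi:\R^n\to\R^k$ with $\Phi(\tau(\mu))=\mu$ on $M$.

\emph{The one-step statistic.} Extend $H$ and $K$ smoothly to $\mu\in\R^k$, and
set
\[
\Psi(y,\theta)=H(\Phi(y))+K(\theta,\Phi(y)),\quad
Y=\frac1N\sum_it(\theta_i),\quad
T_N=\frac1N\sum_i\Psi(Y,\theta_i).
\]
The vector $Y$ stays in a fixed compact convex set, and
\begin{equation}\label{eq:deriv}
N\D_1T_N=\partial_\theta\Psi(Y,\theta_1)
+t'(\theta_1)\cdot\frac1N\sum_i\nabla_y\Psi(Y,\theta_i).
\end{equation}
This expression and its derivative in $\theta_1$ are bounded, which proves (a).

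Fix $\mu$ and let $y=\tau(\mu)$, so that
$\Psi(y,\theta)=H(\mu)+K(\theta,\mu)$. Differentiating $\E[K\mid\mu]=0$ gives
$\E[\nabla_\mu K\mid\mu]=-\nabla H$, and hence
$\E[\nabla_y\Psi(y,\theta)\mid\mu]=0$. Let the vector $\varepsilon$ collect the
sample averages of $t$, $K(\cdot,\mu)$, $\nabla_y\Psi(y,\cdot)$ and
$\nabla_y^2\Psi(y,\cdot)$, each minus its mean given $\mu$. Under $\E'$, it is a
bounded term divided by $N$ plus $1/N$ times a sum of $N-1$ bounded, centered,
independent vectors. Thus
\[
\varepsilon=O(1),\qquad\E'[\varepsilon]=O(1/N),\qquad
\E'[|\varepsilon|^4]=O(N^{-2}).
\]
Expanding $T_N$ and \eqref{eq:deriv} around $Y=y$ gives
\[
T_N=H(\mu)+\frac1N\sum_iK(\theta_i,\mu)+O(|\varepsilon|^2),\qquad
\Delta=\Lambda(\theta_1,\mu)\cdot\varepsilon+O(|\varepsilon|^2),
\]
with $\Lambda$ bounded. These expansions imply (b) and (c).

\emph{The range.} Replace $T_N$ by $\chi(T_N)$, where $\chi$ is smooth, takes
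values in a compact subset of $J$, and is the identity near $H(M)$. The chain
rule preserves (a). By (b) and Markov's inequality, the bounded quantities $T_N$
and $N\D_1T_N$ change only on an event of conditional probability $O(N^{-2})$.
So (b) and (c) are preserved too.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:match}]
For (i), we may assume that $h$ is not constant.

\emph{Choice of $K$.} Let $K_0=\nabla h\cdot I^{-1}s$ and
$r(\theta)=\E[\partial_\theta K_0\mid\theta]$. For $\zeta\in\sym$,
\[
\E[r\zeta]=-\E[K_0\,L\zeta]=\E[K_0\,\xi_\zeta\cdot s]
=\E[\xi_\zeta\cdot\nabla h]=0,
\]
because $h\in\cC$. Lemma~\ref{lem:fred} with the single function $b=1$ gives a
$\psi$ for which $K=K_0+QL\psi$ satisfies
\begin{equation}\label{eq:K}
\E[K\mid\mu]=0,\qquad\E[Ks\mid\mu]=\nabla h,\qquad
\E[\partial_\theta K\mid\theta]=0.
\end{equation}

\emph{Lower bound.} By \eqref{eq:parts} and \eqref{eq:K}, every admissible pair
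$(\tilde\xi,\tilde\psi)$ satisfies
\[
\E[K(\tilde\xi\cdot s+L\tilde\psi)]=\E[\tilde\xi\cdot\nabla h].
\]
Moreover, $K$ is nonzero and equals $\xi\cdot s+L\psi$ for
$\xi=I^{-1}(\nabla h-\E[sL\psi\mid\mu])$. By the Cauchy--Schwarz inequality,
this pair attains the supremum, and $\sigma^2=\E[K^2]=\E[\xi\cdot\nabla h]$.
Proposition~\ref{prop:vt} then gives
$R_N(h)\ge\sigma^4/(N\sigma^2+\E[Z_\xi^2])$.

\emph{Construction.} Take $T_N$ from Lemma~\ref{lem:stat} for $(h,K)$ and
$J=\R_+^*$. Define
\begin{equation}\label{eq:rN}
r_N(\theta)=\E[N\D_1T_N\mid\theta_1=\theta]
=\int_M\E[N\D_1T_N(\theta,\theta_{-1})\mid\mu]\,
\frac{f(\theta,\mu)\lambda(\mu)}{m(\theta)}\,d\mu .
\end{equation}
By (c) and \eqref{eq:K}, $r_N=O(1/N)$. By (a) and the integral formula,
$r_N'=O(1)$. Set
\[
g=T_N-\frac1N\sum_{i=1}^N\int_{\theta_-}^{\theta_i}r_N(z)\,dz,
\qquad u=g^{1/q}.
\]
Since $g-T_N=O(1/N)$, for large $N$ the rule $u$ is well defined and takes
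values in a fixed compact subset of $U$. By \eqref{eq:power},
\[
\D_1G_1(\theta,\theta)=\kappa(\theta)\,\E[\D_1g\mid\theta_1=\theta]=0,
\qquad\D_1^2G_1=O(1/N).
\]
The same holds for every agent by symmetry, so Lemma~\ref{lem:ic}(ii) gives
truthful play for large $N$. By (b),
$\E[(g-h)^2]=\sigma^2/N+O(N^{-3/2})$. This proves (i). It also shows that
$\bar u$ is learnable when $h\in\cC$, using constant incentives for the finitely
many small $N$.

\emph{Proof of (ii).} The construction and the triangle inequality give
$\limsup R_N(h)\le\E[(H-h)^2]$ for every smooth positive $H\in\cC$. By
Proposition~\ref{prop:floor}, it remains to show that these $H$ are dense in
$\cC$. Let $(Z_j)$ be a basis of $\{Z_{\xi_\psi}:\psi\in\sym\}$. Smooth
functions are dense in $L^2(\lambda)$, so there are smooth $e_j$ with
$\E[e_jZ_l]=\delta_{jl}$. Given $H\in\cC$, choose smooth $H_n\ge0$ converging to
$H$. Then $\E[H_nZ_j]\to0$. If the constants $\eta_n>0$ tend to zero slowly
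enough, the functions
\[
H_n-\sum_j\E[H_nZ_j]\,e_j+\eta_n
\]
are smooth and positive, belong to $\cC$, and converge to $H$.

Finally, if $\bar u$ is learnable, bounded convergence gives $R_N(h)\to0$, so
$h\in\cC$.
\end{proof}

\begin{rem}
The proof gives
$\sigma^2=\E[\nabla h\cdot I^{-1}\nabla h]+\E[(QL\psi)^2]$. The first term is
the classical efficiency bound. The second is the price of truthful play, and it
is positive unless $\E[\partial_\theta K_0\mid\theta]$ vanishes identically.
\fin
\end{rem}

\section{Two-stage Contract with Other Costs}\label{sec:other}

Under a power cost, all types rank lotteries over incentives in the same way.
Under any other cost they do not, and this removes the obstructions.

\begin{prop}\label{prop:other}
If $\phi$ is not a power cost, then every target is learnable by randomized
incentive functions. Consequently, a target that is not learnable exists iff
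$\phi$ is a power cost and $\sym\ne\{0\}$. \fin
\end{prop}

\begin{proof}
\emph{Two rewards valued differently.} Let
$\ell(z)=\log(\phi')^{-1}(e^z)$, so that
$\log a_\theta(u)=\ell(\log u-\log\theta)$. Suppose that
$a_\theta(u)/a_\theta(\tilde u)$ were constant in $\theta$ for all
$u,\tilde u$. Differentiating in $\theta$ would show that $\ell'$ is constant,
making $\phi$ a power cost. So this ratio varies for some $u,\tilde u$. For
short enough intervals $[u_1^-,u_1^+]$ and $[u_2^-,u_2^+]$ around these two
points, the smooth positive functions
\[
b_j(\theta)=w(\theta,u_j^+)-w(\theta,u_j^-)=\int_{u_j^-}^{u_j^+}a_\theta(v)\,dv,
\qquad j=1,2,
\]
have a non-constant ratio $y=b_2/b_1$.

\emph{No obstruction remains.} We claim that $\mathcal N=\{0\}$ in
Lemma~\ref{lem:fred}. Otherwise there is a nonzero $X\in\sym$ with $yX\in\sym$.
The zeros of $X$ are isolated, so $X$ and $yX$ are independent, and they span
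$\sym$ by Proposition~\ref{prop:floor}. Their bracket $X^2y'$ lies in $\sym$.
Hence
\[
Xy'=\alpha+\beta y\quad\text{on }\Theta
\]
for some constants $\alpha,\beta$. The left side vanishes at a maximizer and at
a minimizer of $y$, because $X=0$ at the endpoints and $y'=0$ at interior
extrema. Since $\max y\ne\min y$, we get $\alpha=\beta=0$. Then $y'=0$, a
contradiction.

\emph{Construction.} Fix $\eta\in(0,1)$. Constants may depend on $\eta$ from
now on. Let $K_0=\nabla\bar u\cdot I^{-1}s$, and let $K_1,K_2$ be given by
Lemma~\ref{lem:fred} for $b_1,b_2$ and
\[
r(\theta)=(1-\eta)\,\E[a_\theta(\bar u(\mu))\,\partial_\theta K_0\mid\theta].
\]
Lemma~\ref{lem:stat} gives a statistic $T^0$ for $(\bar u,K_0)$ with $J=U$. For
$j=1,2$, it gives a statistic $T^j$ for $(0,K_j)$ with $J=(-\eta/8,\eta/8)$. Put
\[
r_N(\theta)=N\,\E\Big[(1-\eta)\,a_\theta(T^0)\,\D_1T^0
+\sum_{j=1}^2b_j(\theta)\,\D_1T^j\Bigm|\theta_1=\theta\Big].
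\]
By (a)--(c) and \eqref{eq:cancel}, $r_N=O(N^{-1/2})$. As in \eqref{eq:rN},
property (a) gives $r_N'=O(1)$. Define
\[
S^1=T^1-\frac1N\sum_{i=1}^N\int_{\theta_-}^{\theta_i}\frac{r_N(z)}{b_1(z)}\,dz,
\qquad S^2=T^2.
\]
The rule selects the incentive $T^0$ with probability $1-\eta$. For $j=1,2$, it
selects $u_j^\pm$ with probability $\eta/4\pm S^j$. These probabilities sum to
one and are nonnegative for large $N$.

\emph{Truthful play and convergence.} Up to a term depending only on $\theta$,
type $\theta$ values this lottery at
\[
(1-\eta)\,w(\theta,T^0)+b_1(\theta)S^1+b_2(\theta)S^2 .
\]
The definition of $r_N$ gives $\D_1G_1(\theta,\theta)=0$. Property (a) and the
bounds on $r_N,r_N'$ give $\D_1^2G_1=O(1/N)$. By symmetry and
Lemma~\ref{lem:ic}(ii), play is truthful for large $N$. By (b), the probability
that $|u_2-\bar u(\mu)|>\eta$ is at most $2\eta$ for large $N$. All incentives
lie in a compact subset of $U$ that does not depend on $N$ or $\eta$. Letting
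$\eta$ tend to zero slowly with $N$ shows that $\bar u$ is learnable.

The second assertion follows from the first and from
Propositions~\ref{prop:floor} and~\ref{prop:match}.
\end{proof}

\section{Concluding Remarks}

We determined how far the impossibility of \citet{dahleh2024} extends to a
regular analytic population that shares one incentive. With lotteries allowed,
it persists exactly when the cost is a power and the type distribution has a
symmetry. It then consists of one or two moment conditions, which can make a
constant incentive nearly optimal for every population size. For power costs,
targets that meet these conditions are learned at the usual rate $1/N$, with a
constant that measures the price of truthful play.

The constructions use the common prior and do not exclude other equilibria. The
lower bounds concern contracts that induce truthful play, and they do not cover
contracts that tolerate first-stage distortion. We leave open whether the
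lotteries in Proposition~\ref{prop:other} can be dispensed with.

\end{document}
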